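\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{\textbf{Relaxed optimal control for scalar $G$-neutral stochastic functional differential equations: a proof without tightness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a direct proof of the theorem of Elgroud, Boutabia, Redjil and Kebiri on scalar neutral equations driven by $G$-Brownian motion with uncontrolled diffusion: strict and relaxed controls give the same infimum, and an adapted relaxed control attains it. The hypotheses are theirs. The drift, diffusion and costs are bounded, continuous in the action and Lipschitz in the current state, the neutral term is a contraction, and the action set is compact. As in their work, the It\^o integral is read as a single process. Equality of the infima follows from one Gronwall estimate. The optimal state is the pointwise upper limit of suitable nearly optimal states. An example shows that existence fails for a three-dimensional state.
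\end{abstract}

\section{Introduction}

When the volatility of a price is only known to lie in an interval, a decision has to be judged by its worst outcome over many mutually singular models. Peng's $G$-expectation $\widehat E$ \cite{peng} provides a calculus for this situation. By \cite{dhp}, it is a supremum of ordinary expectations over a weakly compact family $\cP$. Relaxed controls were studied in this framework in \cite{rc}. Elgroud, Boutabia, Redjil and Kebiri \cite{ebrk} then considered the scalar neutral equation ($G$-NSFDE in short)
\begin{equation}\label{state}
d\,[X(t)-Q(t,X_t)]=b(t,X_t,u_t)\,dt+\gamma(t,X_t,u_t)\,d\langle B\rangle_t+\sigma(t,X_t)\,dB_t,
\end{equation}
where $X_t=\{X(t+\theta):-\tau\le\theta\le0\}$ and $X_0=\eta$, with the cost
\begin{equation}\label{cost}
J(u)=\sup_{P\in\cP}J^P(u),\qquad J^P(u)=E^P\Big[\int_0^T\mathcal L(t,X_t,u_t)\,dt+\Psi(X_T)\Big].
\end{equation}
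Their main theorem says that relaxation does not change the infimum of $J$, and that the relaxed infimum is attained. We prove both assertions under their hypotheses $(A_1)$--$(A_4)$ and their reading (I) of the It\^o integral, all recalled in Section~\ref{form}. Random coefficients and degenerate volatility are included. No lemma of \cite{ebrk} or \cite{rc} is used.

\textbf{Motivation:} The argument in \cite{ebrk} goes through a chattering lemma, stable convergence, a stability lemma, tightness and the Skorokhod representation. It also leaves three gaps. In the stability lemma, dominated convergence is applied under a measure that depends on the index of the sequence. The Skorokhod limit is not shown to be adapted to $B$. Finally, the limit minimizes a single $J^P$, and need not minimize $\sup_PJ^P$. That argument never uses the dimension of the state, and Section~\ref{example} shows that a valid proof must use it.

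Here, equality of the infima takes one short estimate, uniform in $P$ (Lemma~\ref{shift}). For existence, we take the $\limsup$ of a sequence of states. This process is automatically adapted and does not depend on $P$, so there is no change of probability space and no family of optimizers to patch together. The existence proof is longer than the incomplete paragraph it replaces, but we know of no other complete proof.

Several ideas are borrowed. Lemma~\ref{shift} is the extremal shift rule of Krasovskii and Subbotin \cite{ks}; see \cite{av} for a stochastic version. Lemma~\ref{step} follows the selection argument of Nutz and van Handel \cite{nvh}. That the maximum of two scalar controlled states is again a state appears in \cite[Lemma 2.10]{dffn}, for one measure and a volatility independent of the state. Lemma~\ref{max} is an approximate version that also preserves near optimality, by means of a cutoff of Yamada--Watanabe type \cite{yw}. Recovering a control from its trajectory goes back to Filippov \cite{fil}.

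Section~\ref{prel} fixes the notation and states the quoted results. Section~\ref{form} formulates the problem and proves the theorem. Section~\ref{example} contains the example.

\section{Preliminaries}\label{prel}

Let $\Omega=\{\omega\in C([0,T];\mathbb R):\omega_0=0\}$, with canonical process $B$ and raw filtration $\mathbb F=(\cF_t)$. Fix $0\le\underline\sigma\le\overline\sigma$ with $\overline\sigma>0$. Let $\cP(s,\omega)$ be the set of laws under which $B=\omega$ on $[0,s]$ and $(B_t)_{t\ge s}$ is a martingale with $\underline\sigma^2dt\le d\langle B\rangle_t\le\overline\sigma^2dt$. The family that represents the $G$-expectation is $\cP=\cP(0,\omega)$; see \cite[Remark 3.6]{dns} and Remark~\ref{unique} below. Under all $P\in\cP$ we have $d\langle B\rangle_t=c_t\,dt$ with one bounded $\mathbb F$-progressive process $c$, obtained by differentiating the dyadic quadratic variation from the left.

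Write $\mathcal N^P(\mathcal A)$ for the subsets of the $P$-null sets of a $\sigma$-field $\mathcal A$, and $\mathcal N_{\cP}$ for the sets that are negligible under every $P\in\cP$. The universal filtration $\mathbb F^{\cP}$ is given by
\[
\widehat\cF_t=\bigcap_{P\in\cP}\big(\cF_{t+}\vee\mathcal N^P(\cF_{t+})\vee\mathcal N_{\cP}\big).
\]
Unless we say otherwise, ``adapted'' and ``progressive'' refer to this filtration. Define $\cG_t$ by the same formula with $\cF_t$ in place of $\cF_{t+}$. Then $\widehat\cF_r\subset\cG_t\subset\widehat\cF_t$ for $r<t$, and universally measurable functions of $\omega|_{[0,t]}$ are $\cG_t$-measurable. The definition also gives:
\begin{description}
\item[(G)] For each $P\in\cP$, a $\cG_t$-measurable variable has an $\cF_t$-measurable version that is valid under every $P'\in\cP$ agreeing with $P$ on $\cF_t$.
\end{description}

Besides classical It\^o calculus, the proof uses three general facts.

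\begin{proposition}\label{paste}
(\cite[Proposition 3.1]{nvh}) The graph of $\omega\mapsto\cP(s,\omega)$ is analytic. Let $r\le s$ and $P\in\cP(r,\bar\omega)$. The conditional laws $P_\omega$ given $\cF_s$ belong to $\cP(s,\omega)$ for $P$-a.e.\ $\omega$. If $\kappa$ is an $\cF_s$-measurable kernel with $\kappa_\omega\in\cP(s,\omega)$ for $P$-a.e.\ $\omega$, then $\int\kappa_\omega\,P(d\omega)\in\cP(r,\bar\omega)$.
\end{proposition}

A function $h$ on a Polish space is \emph{upper semianalytic} (u.s.a.) if all the sets $\{h>a\}$ are analytic. Borel functions are u.s.a.

\begin{proposition}\label{usa}
(\cite[Lemma 7.30, Propositions 7.47, 7.48, 7.50]{bs}) U.s.a.\ functions are universally measurable. They are stable under sums, countable suprema and infima, Borel substitutions, and integration against Borel kernels. If $h(x,z)$ is bounded and u.s.a.\ on an analytic set with nonempty $x$-sections, then its supremum over the $x$-section is u.s.a.\ in $x$. For each $\eps>0$, a universally measurable selector attains this supremum within $\eps$.
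\end{proposition}

\begin{proposition}\label{select}
(\cite[Theorem 18.19]{ab}) Let $x$ range over a measurable space and $z$ over a compact metric space. Let $h(x,z)$ be measurable in $x$ and continuous in $z$. The minimizers of $h(x,\cdot)$ over a measurable correspondence with nonempty compact values form another such correspondence, which has a measurable selector.
\end{proposition}

We put $D_n=\{jT2^{-n}:0\le j\le2^n\}$ and $\|Z\|_P=\sup_t(E^P|Z_t|^2)^{1/2}$.

\section{Formulation of the problem}\label{form}

\subsection{Relaxed controls for the $G$-NSFDE}

Let $\mathbb A\subset\mathbb R$ be nonempty and compact, and let $\Pr(\mathbb A)$ be the compact space of probability measures on $\mathbb A$.

\begin{definition}
The sets $\mathcal U$ of strict controls and $\mathcal R$ of relaxed controls consist of the progressive processes with values in $\mathbb A$ and in $\Pr(\mathbb A)$, respectively.
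\end{definition}

For $\lambda\in\Pr(\mathbb A)$ we write $h(\lambda)=\int h(\xi)\lambda(d\xi)$. This defines \eqref{state} and \eqref{cost} for $\mu\in\mathcal R$, and $u\mapsto\delta_u$ embeds $\mathcal U$ in $\mathcal R$.

All data are jointly Borel. The coefficients $Q,b,\gamma,\sigma$ may depend on $\omega$ in an adapted way, and $\eta$, if random, is $\widehat\cF_0$-measurable. The hypotheses of \cite{ebrk} are the following, with constants uniform in $(t,\xi,\omega)$.
\begin{description}
\item[$(A_1)$] $|H(t,x,\xi)-H(t,x',\xi)|\le K_1|x(0)-x'(0)|$ for $H=b,\gamma,\sigma$.
\item[$(A_2)$] $|Q(t,x)-Q(t,x')|\le k_0|x(0)-x'(0)|$ with $k_0<1/4$. (We only use $k_0<1$.)
\item[$(A_3)$] $\mathcal L$ and $\Psi$ are bounded and satisfy the inequality in $(A_1)$, and $\mathcal L$ is continuous in $\xi$.
\item[$(A_4)$] $b,\gamma,\sigma$ are bounded. For each $(t,x)$, $b$ and $\gamma$ are quasi-surely continuous in $\xi$.
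\end{description}

\subsection{Existence and uniqueness of the state}

By $(A_1)$--$(A_3)$, the data depend on a segment $x$ only through $x(0)$, so we treat $x$ as a real number. By $(A_2)$, the equation
\[
x-Q(t,x)=y+\eta(0)-Q(0,\eta)
\]
has a unique root $x=R_t(y)$. It is Borel, adapted and $(1-k_0)^{-1}$-Lipschitz in $y$. Put
\begin{align*}
f_t(y,\xi)&=(b+c_t\gamma)(t,R_t(y),\xi), & \rho_t(y)&=\sigma(t,R_t(y)),\\
\ell_t(y,\xi)&=\mathcal L(t,R_t(y),\xi), & g(y)&=\Psi(R_T(y)).
\end{align*}
For some $K$, these functions are bounded by $K$ and $K$-Lipschitz in $y$. From now on, $C$ denotes constants that depend only on $K,T,\overline\sigma$. The substitution $X(t)=R_t(Y_t)$ removes the neutral term, and the problem becomes
\begin{gather}
Y_t=\int_0^tf_s(Y_s,\mu_s)\,ds+\int_0^t\rho_s(Y_s)\,dB_s,\label{sde}\\
J^P(\mu)=E^P[L_T+g(Y_T)],\qquad L_t=\int_0^t\ell_s(Y_s,\mu_s)\,ds.\notag
\end{gather}

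In \cite{ebrk}, the integral $\int\sigma(s,X_s)dB_s$ of a square integrable adapted $X$ is treated as a \emph{single process}: one adapted process that equals the It\^o integral under every $P\in\cP$. We need only the following part of this convention.
\begin{description}
\item[(I)] For each fixed $y\in\mathbb R$, the integral $\int_0^\cdot\rho_s(y)\,dB_s$ is a single process.
\end{description}
This holds whenever these are $G$-It\^o integrals, in particular for deterministic data. Under the continuum hypothesis it always holds, by the construction in \cite{nutz}.

\begin{lemma}\label{wp}
(i) We may assume that $f,\rho,\ell$ are $\mathbb F$-progressive, and continuous in $(y,\xi)$ for every $(t,\omega)$.

(ii) If $Y$ is progressive and
\begin{equation}\label{mod}
E^P|Y_t-Y_s|^2\le C|t-s|\qquad(s,t\in[0,T])
\end{equation}
for all $P\in\cP$, then $\int\rho(Y)\,dB$ is a single process.

(iii) For $\mu\in\mathcal R$, equation \eqref{sde} has a continuous adapted solution $Y^\mu$. It is unique under each $P\in\cP$ and satisfies \eqref{mod}.
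\end{lemma}

\begin{proof}
(i) Let $h$ be a bounded Borel adapted process, and let $W_{t,\omega}\in\cP(t,\omega)$ have constant volatility $\overline\sigma$. For $r<t$, property (G) with $P'=\int W_{t,\omega}P(d\omega)$ gives $E^{W_{t,\omega}}[h_r]=h_r(\omega)$ for $P$-a.e.\ $\omega$. By Fubini's theorem and Lebesgue differentiation, the $\mathbb F$-progressive process
\[
\limsup_m\,m\int_{(t-1/m)^+}^tE^{W_{t,\omega}}[h_r]\,dr
\]
therefore equals $h$, $dt\otimes P$-a.e., for every $P\in\cP$. Apply this to $f,\rho,\ell$ for $(y,\xi)$ in a product of countable dense sets. Extend by continuity at those $(t,\omega)$ where the new functions are bounded by $K$, $K$-Lipschitz in $y$ and uniformly continuous in $\xi$ for each $y$. Elsewhere use $0$. No state or cost changes.

(ii) Freeze $Y$ at the points of $D_n$ and round it to $2^{-n}\mathbb Z$. The corresponding integral is pieced together from increments of the processes in (I). By Doob's inequality and the Borel--Cantelli lemma, these integrals converge uniformly to $\int\rho(Y)dB$, almost surely under every $P$.

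(iii) The Picard iterates satisfy \eqref{mod} because $f$ and $\rho$ are bounded, so they are single processes by (ii). Under each $P$ they converge uniformly, almost surely, to the unique classical solution.
\end{proof}

\subsection{Value function of the relaxed control problem}

Put $F=(f,\ell)$. For $k=(q,p)\in\mathbb Q\times\mathbb Q^2$, Proposition~\ref{select} gives an $\mathbb F$-progressive strict control $a^k$ such that
\begin{equation}\label{ham}
p\cdot F_t(q,a^k_t)\le p\cdot F_t(q,\lambda)\qquad\text{for all }\lambda\in\Pr(\mathbb A).
\end{equation}
We use backward induction over this countable family.

Let $\mathcal C_t$ be the class of bounded functions $\phi(\omega,y)$ that are u.s.a.\ in $\omega$, depend on $\omega$ only through $\omega|_{[0,t]}$, and are Lipschitz in $y$ uniformly in $\omega$. For $s<t$ and $\phi\in\mathcal C_t$, set
\[
\Gamma^k(y)=\int_s^t\ell_r(Y_r,a^k_r)\,dr+\phi(Y_t),\qquad
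S^k_{s,t}\phi(\omega,y)=\sup_{P\in\cP(s,\omega)}E^P[\Gamma^k(y)].
\]
Here $Y$ is the classical solution, under $P$, of the state equation with control $a^k$ and $Y_s=y$.

\begin{lemma}\label{step}
(i) $S^k_{s,t}\phi$ belongs to $\mathcal C_s$. It is bounded by $\sup|\phi|+K(t-s)$, and its Lipschitz constant is at most $e^{C(t-s)}(\Lip\phi+K(t-s))$.

(ii) Let $r\le s$ and $P\in\cP(r,\bar\omega)$, and let $\zeta$ and $k$ be $\cF_s$-measurable. Then
\[
E^P[\Gamma^k(\zeta)\mid\cF_s]\le S^k_{s,t}\phi(\zeta).
\]

(iii) In the setting of (ii), for each $\eps>0$ there is $P'\in\cP(r,\bar\omega)$, equal to $P$ on $\cF_s$, with $E^{P'}[\Gamma^k(\zeta)]\ge E^P[S^k_{s,t}\phi(\zeta)]-\eps$.
\end{lemma}

\begin{proof}
The first bound is clear. The second follows from Gronwall's lemma: two solutions with the same control satisfy $E^P|Y_r-Y'_r|^2\le e^{2C(r-s)}|y-y'|^2$.

Consider the Euler scheme on $[s,t]$ with $m$ equal steps, in which $\rho_r(\cdot)$ is replaced by its time average over the preceding step (by $0$ on the first step). The scheme is a Borel function of $(\omega,y,k)$ and does not involve $P$. For each $\omega$ and a.e.\ $r$, the averages converge to $\rho_r(y)$ for all rational $y$, hence for all $y$. By Gronwall's lemma, the error of the scheme tends to $0$ in $\|\cdot\|_P$ for all $P,\zeta,k$ as in (ii).

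Let $\Gamma_m^k(y)$ be the cost of the scheme. It is u.s.a.\ in $(\omega,y)$, because $\phi(\omega,y)=\sup_{q\in\mathbb Q}(\phi(\omega,q)-|y-q|\Lip\phi)$. By Proposition~\ref{usa}, $E^P[\Gamma^k(y)]=\lim_mE^P[\Gamma^k_m(y)]$ is u.s.a.\ in $(P,y)$, and $S^k_{s,t}\phi$ is u.s.a. This proves (i). Letting $m\to\infty$ in the corresponding identity for $\Gamma^k_m$ gives
\[
E^P[\Gamma^k(\zeta)\mid\cF_s](\omega)=E^{P_\omega}\big[\Gamma^{k(\omega)}(\zeta(\omega))\big]\qquad\text{for $P$-a.e.\ }\omega.
\]
Since $P_\omega\in\cP(s,\omega)$, we obtain (ii). For (iii), select an $\eps$-maximizer $\kappa_\omega\in\cP(s,\omega)$ of the right-hand side as a universally measurable function of $\omega|_{[0,s]}$. Take an $\cF_s$-measurable version under $P$, and put $P'=\int\kappa_\omega P(d\omega)$.
\end{proof}

For consecutive points $s<t$ of $D_n$, define
\begin{equation}\label{bellman}
V^n_T=g,\qquad V^n_s=\inf_kS^k_{s,t}V^n_t.
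\end{equation}
By Lemma~\ref{step}(i), $V^n_s\in\mathcal C_s$ is bounded by $C$ and $C$-Lipschitz. Lemma~\ref{step}(iii), with $\zeta=Y_s$, gives $S^k_{r,s}S^k_{s,t}\le S^k_{r,t}$. Hence $V^{n+1}\le V^n$ on $D_n$. For $t\in\bigcup_nD_n$ we can therefore put
\[
V_t=\lim_nV^n_t,\qquad v=V_0(0),\qquad M^\mu_t=L^\mu_t+V_t(Y^\mu_t).
\]
Then $V_t$ is $C$-Lipschitz, $M^\mu_0=v$ is a constant, and $E^P[M^\mu_T]=J^P(\mu)$.

\begin{definition}
The defect of $\mu$ on $D_n=\{t_j\}$ under $P$ is
\[
d^P_n(\mu)=\sup_H\,E^P\sum_jH_j\,\big(M^\mu_{t_{j+1}}-M^\mu_{t_j}\big),
\]
where each $H_j$ is $\cF_{t_j}$-measurable with values in $[0,1]$. We call $\mu$ $n$-good under $P$ if $d^P_n(\mu)\le2^{-n}$.
\end{definition}

The defect measures how far $M^\mu$ is from being a supermartingale on $D_n$. It is nondecreasing in $n$. Taking $H\equiv1$ shows that
\begin{equation}\label{good}
J^P(\mu)\le v+2^{-n}\qquad\text{if $\mu$ is $n$-good under $P$.}
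\end{equation}

\subsection{Approximation and existence of a relaxed optimal control}

Call a strict control \emph{$n$-simple} if, on each interval $[s,t)$ between consecutive points of $D_n$, it equals $a^k$ for a $\cG_s$-measurable index $k$. The first lemma replaces both the chattering lemma and the stability lemma. It does not use the value function.

\begin{lemma}\label{shift}
(\textbf{approximation}) For each $\mu\in\mathcal R$ and each $n$, there is an $n$-simple control $u$ with $|J(u)-J(\mu)|\le C2^{-n/4}$.
\end{lemma}

\begin{proof}
Write $\Delta=(Y^u-Y^\mu,L^u-L^\mu)$. Suppose that $u$ has been built before $s\in D_n$. Then $\Delta_s$ is known, and $(Y^\mu_s,\Delta_s)$ is $\cG_s$-measurable by continuity. Round this vector to a point $k=(q,p)$ of $2^{-n}\mathbb Z^3$, and use $a^k$ on the next interval. There $p\cdot(F_r(q,u_r)-F_r(q,\mu_r))\le0$ by \eqref{ham}, so
\[
\Delta_r\cdot\big(F_r(Y^u_r,u_r)-F_r(Y^\mu_r,\mu_r)\big)\le C|\Delta_r-p|+C|\Delta_r|\big(|\Delta_r|+|Y^\mu_r-q|\big).
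\]
By \eqref{mod} and the boundedness of $\ell$, both $\Delta_r-p$ and $Y^\mu_r-q$ have $L^2(P)$-norm at most $C2^{-n/2}$. It\^o's formula gives
\[
E^P|\Delta_t|^2\le C2^{-n/2}+C\int_0^tE^P|\Delta_r|^2dr.
\]
By Gronwall's lemma, $\|\Delta\|_P\le C2^{-n/4}$. Hence $|J^P(u)-J^P(\mu)|\le C2^{-n/4}$ for every $P\in\cP$.
\end{proof}

\begin{lemma}\label{value}
(\textbf{good controls}) (i) $v\le\inf_{\mathcal R}J$.

(ii) For each $n$, some strict control is $n$-good under every $P\in\cP$.
\end{lemma}

\begin{proof}
(i) Let $u$ be $n$-simple. By \eqref{bellman}, Lemma~\ref{step}(iii) and (G), the quantity $\sup_PE^P[L^u_s+V^n_s(Y^u_s)]$ is nondecreasing in $s\in D_n$. Thus $v\le V^n_0(0)\le J(u)$. Now apply Lemma~\ref{shift} and let $n\to\infty$.

(ii) Let $\eps=2^{-2n-1}$, and let $s<t$ be consecutive points of $D_n$. Having built the control before $s$, choose the least $m\ge n$ with $V^m_s(Y_s)\le V_s(Y_s)+\eps$. At each $r\in D_m\cap[s,t)$, switch to the first $a^k$, in a fixed enumeration, that attains the infimum defining $V^m_r(Y_r)$ within $\eps2^{-m}$. A choice made at time $r$ is $\cG_r$-measurable and takes countably many values, so this defines a strict control. On the event that a given $m$ is chosen, $V_t\le V^m_t$ and repeated use of Lemma~\ref{step}(ii) give
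\[
E^P[M_t\mid\cF_s]\le L_s+V^m_s(Y_s)+\eps\le M_s+2\eps.
\]
The defect is therefore at most $2^{n+1}\eps=2^{-n}$ under every $P$.
\end{proof}

The next lemma is the heart of the proof. In it $P\in\cP$ is fixed, and a \emph{$P$-control} is a $\Pr(\mathbb A)$-valued process that is progressive for the usual $P$-augmentation of $\mathbb F$. Its state, cost and defect are defined under $P$ by the same formulas, and \eqref{mod} and \eqref{good} remain true.

\begin{lemma}\label{max}
(\textbf{maximum of two states}) For each $n$ there is $N=N(n)>n$, independent of $P$, with the following property. If $\mu^1,\mu^2$ are $N$-good $P$-controls with states $Y^1,Y^2$, then some $n$-good $P$-control $\nu$ satisfies $\|Y^\nu-Y^1\vee Y^2\|_P\le2^{-n}$.
\end{lemma}

\begin{proof}
We have $d(Y^1-Y^2)=\alpha\,dt+\beta\,(Y^1-Y^2)\,dB$ with $|\alpha|\le2K$ and $|\beta|\le K$. If $\cE$ is the stochastic exponential of $\int\beta\,dB$, then
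\[
Y^1-Y^2=\cE A,\qquad A_t=\int_0^t\alpha_s\,\cE_s^{-1}ds.
\]
The variable $\Lambda=\sup_t(\cE_t\vee\cE_t^{-1})\ge1$ satisfies $E^P\Lambda^3\le C$.

For $0<\eps<1$, let $\vartheta(x)=\min\{1,(x^+)^\eps\}$ and $\Theta(x)=\int_0^x\vartheta(z)dz$. Then
\begin{gather}
0\le(1-\vartheta(x))\,x^+\le x^+-\Theta(x)\le\eps,\label{cut1}\\
|x'|\,|\vartheta(x')-\vartheta(x)|\le\eps|x'-x|+|x'-x|^{1+\eps}.\label{cut2}
\end{gather}
Indeed, \eqref{cut1} holds because $\vartheta$ is nondecreasing and $\int_0^1(1-z^\eps)dz\le\eps$. For \eqref{cut2}, integrate $|x'|\le|z|+|x'-x|$ against $\vartheta'(z)dz$ between $x$ and $x'$. Then use $|z|\vartheta'(z)\le\eps$ and $|\vartheta(x')-\vartheta(x)|\le|x'-x|^\eps$. We set
\[
\theta_t=\vartheta(A_t),\qquad\nu=\theta\mu^1+(1-\theta)\mu^2.
\]

\emph{The state.} Put $Y^*=Y^1\vee Y^2=Y^2+\cE A^+$ and $\widetilde Y=Y^2+\cE\,\Theta(A)$. By \eqref{cut1},
\[
|\widetilde Y-Y^*|\le\eps\Lambda,\qquad\theta|Y^1-Y^*|+(1-\theta)|Y^2-Y^*|=(1-\theta)\cE A^+\le\eps\Lambda.
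\]
The product rule gives
\[
d\widetilde Y=\big[\theta f(Y^1,\mu^1)+(1-\theta)f(Y^2,\mu^2)\big]dt+\big[\rho(Y^2)+\beta\cE\,\Theta(A)\big]dB.
\]
Since $\rho(Y^*)=\rho(Y^2)+\beta\cE A^+$, the two brackets are within $C\eps\Lambda$ of $f(\widetilde Y,\nu)$ and $\rho(\widetilde Y)$. Gronwall's lemma yields $\|Y^\nu-\widetilde Y\|_P\le C\eps$, and hence
\begin{equation}\label{close}
\|Y^\nu-Y^*\|_P+\big\|\,\theta|Y^1-Y^\nu|+(1-\theta)|Y^2-Y^\nu|\,\big\|_P\le C\eps.
\end{equation}

\emph{The defect.} Let $D_N=\{t_j\}$. Write $\Delta_j$ for the increment over $[t_j,t_{j+1}]$, and let $\bar\theta=\theta_{t_j}$ on $[t_j,t_{j+1})$. For $t\in D_N$, define
\[
U_t=v+\sum_{t_j<t}\big(\theta_{t_j}\Delta_jM^{\mu^1}+(1-\theta_{t_j})\Delta_jM^{\mu^2}\big).
\]
Summation by parts gives
\begin{align*}
U_t={}&\theta_tV_t(Y^1_t)+(1-\theta_t)V_t(Y^2_t)+\int_0^t\big(\bar\theta\,dL^{\mu^1}+(1-\bar\theta)\,dL^{\mu^2}\big)\\
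&-\sum_{t_j<t}\Delta_j\theta\,\big(V_{t_{j+1}}(Y^1_{t_{j+1}})-V_{t_{j+1}}(Y^2_{t_{j+1}})\big).
\end{align*}
The path $A$ is $2K\Lambda$-Lipschitz. By \eqref{cut2}, the absolute value of the last sum is at most
\[
C\Lambda\sum_j|A_{t_{j+1}}|\,|\Delta_j\theta|\le C\Lambda^3(\eps+2^{-N\eps}).
\]
Also $|\bar\theta-\theta|\le C\Lambda2^{-N\eps}$. Since $V$ and $\ell$ are Lipschitz, \eqref{close} allows us to replace $Y^1$ and $Y^2$ by $Y^\nu$ in the first line, and we get
\[
E^P|U_t-M^\nu_t|\le C(\eps+2^{-N\eps})\qquad(t\in D_N).
\]
By continuity, $\theta_{t_j}$ has an $\cF_{t_j}$-measurable version. So if $H$ is admissible in the defect on $D_n$, then $H\bar\theta$ and $H(1-\bar\theta)$ are admissible on $D_N$. Consequently
\[
d^P_n(\nu)\le d^P_N(\mu^1)+d^P_N(\mu^2)+C2^n(\eps+2^{-N\eps})\le2^{1-N}+C2^n(\eps+2^{-N\eps}).
\]
Choose first $\eps$ and then $N$ so that this bound and the bound in \eqref{close} are at most $2^{-n}$.
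\end{proof}

We can now prove the main theorem of \cite{ebrk}.

\begin{theorem}\label{main}
Consider the scalar problem \eqref{state}--\eqref{cost} under $(A_1)$--$(A_4)$, with the It\^o integral read as in (I). Then
\[
\inf_{u\in\mathcal U}J(u)=\inf_{\mu\in\mathcal R}J(\mu),
\]
and there is $\widehat\mu\in\mathcal R$ with $J(\widehat\mu)=\min_{\mu\in\mathcal R}J(\mu)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
The first assertion follows from $\mathcal U\subset\mathcal R$ and Lemma~\ref{shift}.

For the second, put $n_1=1$ and $n_{j+1}=N(n_j)$. By Lemma~\ref{value}(ii), there are strict controls $u^j$ that are $n_{j+1}$-good under every $P$. Define the progressive process
\[
\widehat Y_t=\limsup_{j\to\infty}Y^{u^j}_t,
\]
with the value $0$ where the upper limit is infinite. We show that $\widehat Y$ is an optimal state.

\emph{Step 1: $\widehat Y$ is a limit of good states.} Fix $P\in\cP$. For $j\le m$, there is an $n_j$-good $P$-control $\nu^{j,m}$ with
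\[
\Big\|Y^{\nu^{j,m}}-\max_{j\le i\le m}Y^{u^i}\Big\|_P\le\sum_{i\ge j}2^{-n_i}.
\]
Indeed, take $\nu^{m,m}=u^m$, and obtain $\nu^{j,m}$ by applying Lemma~\ref{max} to $u^j$ and $\nu^{j+1,m}$.

By \eqref{mod}, all states are uniformly bounded in $\|\cdot\|_P$, and hence so are these maxima. For each $t$, their monotone limits, first in $m$ and then in $j$, therefore hold in $L^2(P)$ and give $\widehat Y_t$. In particular, $\widehat Y$ satisfies \eqref{mod}. Let $\nu^j=\nu^{j,m(j)}$, where $m(j)$ grows so fast that $Y^{\nu^j}_t\to\widehat Y_t$ in $L^2(P)$ for all $t\in\bigcup_nD_n$. By \eqref{mod} and \eqref{good},
\[
\|Y^{\nu^j}-\widehat Y\|_P\to0,\qquad\limsup_jJ^P(\nu^j)\le v.
\]

\emph{Step 2: its drift and cost.} Along a subsequence, the bounded processes $F(\widehat Y,\nu^j)$ converge weakly in $L^2(dt\otimes P)$ to some $(w,l)$. The set $\{F_t(\widehat Y_t,\lambda):\lambda\in\Pr(\mathbb A)\}$ is compact and convex. By Mazur's lemma, it contains $(w_t,l_t)$ almost everywhere. Passing to the limit in the state equation and in the cost gives
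\begin{equation}\label{limit}
\widehat Y_t=\int_0^tw_s\,ds+\int_0^t\rho_s(\widehat Y_s)\,dB_s,\qquad E^P\Big[\int_0^Tl_s\,ds+g(\widehat Y_T)\Big]\le v,
\end{equation}
where the first identity holds $P$-a.s.\ for each $t$.

\emph{Step 3: one control for all $P$.} By Lemma~\ref{wp}(ii), $Z=\widehat Y-\int\rho(\widehat Y)dB$ is a single progressive process. Let $\widehat w_t$ be $\limsup_mm(Z_t-Z_{(t-1/m)^+})$, truncated to $[-K,K]$. Apply Proposition~\ref{select} twice on the progressive $\sigma$-field. This gives $\widehat\mu\in\mathcal R$ such that $\widehat\mu_t$ minimizes $\ell_t(\widehat Y_t,\lambda)$ among the minimizers $\lambda\in\Pr(\mathbb A)$ of $|f_t(\widehat Y_t,\lambda)-\widehat w_t|$. The definition of $\widehat\mu$ does not involve $P$.

Now take any $P\in\cP$, with its pair $(w,l)$. By \eqref{limit}, $\widehat w=w$ holds $dt\otimes P$-a.e. Step 2 then gives $f(\widehat Y,\widehat\mu)=w$ and $\ell(\widehat Y,\widehat\mu)\le l$ almost everywhere. By \eqref{limit} and uniqueness, $\widehat Y$ is a modification of $Y^{\widehat\mu}$ under $P$, and $J^P(\widehat\mu)\le v$. Taking the supremum over $P$ and using Lemma~\ref{value}(i), we conclude that $J(\widehat\mu)\le v\le\inf_{\mathcal R}J$.
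\end{proof}

\begin{remark}\label{unique}
In \cite{ebrk}, the family of measures is described only as a weakly compact family that represents $\widehat E$. Every such family $\cP'$ equals our $\cP$. By the Hahn--Banach theorem, its closed convex hull is $\cP$. By Milman's theorem, $\cP'$ then contains the extreme points of $\cP$. Let $W$ be a Brownian motion, and let $\theta$ be a positive $W$-adapted step process with values in $[\underline\sigma,\overline\sigma]$. The laws of the integrals $\int\theta\,dW$ have the predictable representation property, so they are extreme. Their closure is convex, since $W_\delta$ can be used to toss a coin at a small time $\delta$. By \cite[Proposition 3.5]{dns}, this closure is $\cP$.
\end{remark}

\section{An example: nonexistence for a three-dimensional state}\label{example}

The following example, in the spirit of Tsirelson's equation \cite{ts} and of the planar example in \cite{cr}, shows that no argument independent of the dimension can prove Theorem~\ref{main}.

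Take $T=1$, $\mathbb A=[0,2\pi]$ and $Q=\gamma=\Psi=0$. Let $\chi(x)=(-1)\vee(x\wedge1)$. The state $(Z,X)\in\mathbb C\times\mathbb R$ starts at $0$, and
\[
dZ(t)=\big(2t+i\chi(X(t))\big)e^{iu_t}dt,\qquad dX(t)=dB_t,\qquad\mathcal L=|z-t^2e^{i\xi}|\wedge1.
\]
These data are deterministic and satisfy the vector form of $(A_1)$--$(A_4)$.

\begin{proposition}
In this problem $\inf_{\mathcal U}J=0$, but $J(\mu)>0$ for every $\mu\in\mathcal R$.
\end{proposition}

\begin{proof}
For $\delta>0$, let $u_t=\int_\delta^{t\vee\delta}\chi(B_r)r^{-2}dr$ modulo $2\pi$. Then $Z(t)-t^2e^{iu_t}$ has modulus at most $\delta$ on $[0,\delta]$ and is constant afterwards. So $J(u)\le\delta$.

Suppose that $J(\mu)=0$, and work under the law with constant volatility $\overline\sigma$. Put $U(t)=Z(t)/t^2$. For a.e.\ $(t,\omega)$, the measure $\mu_t$ is carried by $\{\xi:e^{i\xi}=U(t)\}$. Hence $|U|=1$ and $U'(t)=i\chi(B_t)t^{-2}U(t)$, so that
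\[
U(1)=U(s)\exp\Big(i\int_s^1\chi(B_r)r^{-2}dr\Big)\qquad(0<s<1).
\]
Choose a smooth $h$ supported in $[1,2]$ with $\int h(r)r^{-2}dr=\pi$, and put $h_s(r)=s\,h(r/s)$ for $s<1/2$. Then $\int h_s(r)r^{-2}dr=\pi$, while $\int|h_s'|^2dr\to0$ as $s\to0$.

The shift by $h_s$ preserves null sets, by the Cameron--Martin theorem. It leaves $U(s)$ unchanged, because $U$ is adapted. Thus $U(1)(\omega+h_s)=-U(1)(\omega)$ for a.e.\ $\omega$ such that $|\omega|+|h_s|\le1$ on $[s,2s]$. The probability of this event tends to $1$ as $s\to0$.

On the other hand, $U(1)(\cdot+h_s)\to U(1)$ in probability. This is clear for continuous functionals, and it extends by approximation because the Cameron--Martin densities are bounded in $L^2$. Since $|U(1)|=1$, we have a contradiction.
\end{proof}

The proof is unchanged if $B$ is one coordinate of a standard three-dimensional Brownian motion. Hence the existence assertion of \cite[Theorem 4.2]{rc}, which is stated in $\mathbb R^d$ for controls adapted to $\mathbb F^{\cP}$, fails for $d=3$.

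\end{document}
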